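# Stable computation of eigenpairs at a cost doubly logarithmic in accuracy and condition

Claude

*Autonomous unpublished manuscript*

> **Abstract.** We give a deterministic floating-point algorithm for the Schur form. Its input is a diagonalizable complex $n\times n$ matrix of norm at most one, an upper bound $\kappa$ on the condition number of a basis of eigenvectors, and a backward error $\delta$. With $b=\lceil\log(n\kappa/\delta)\rceil$, it performs $O(n^\omega\log^2 n\,(\log n+\log b))$ operations on numbers of $O(b)$ bits. Here $\omega>2$ is the exponent of any stable matrix multiplication, and a real radical counts as one operation. Given a matrix with distinct eigenvalues and a bound $\mu$ on its eigenpair condition number, we obtain approximations à la Smale of all eigenpairs at a cost doubly logarithmic in $\mu$. For an arbitrary matrix, one Gaussian perturbation yields a Schur form and a diagonalization with probability at least $1-1/n$, within the same bounds with $b=\lceil\log(n/\delta)\rceil$.

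## 1 Introduction

### 1.1 The problem

Demmel asked for an eigenvalue algorithm that is stable and "globally (and quickly!) convergent" [12, p. 139]. Bürgisser and Cucker [8] answered with a homotopy method, developed further in [1]. Its outputs are approximations à la Smale, from which Newton's method reaches any accuracy $\delta$ in $O(\log\log(1/\delta))$ steps. Arriving at such an approximation is the expensive part. The cost is polynomial in the condition numbers met along the path, and it is bounded only on average.

Later algorithms are fast on all inputs, but their bounds contain powers of $\log(1/\delta)$, as if convergence were linear. This leaves a natural question. Can the *whole* computation proceed at the speed of Newton's method, stably, and at nearly the cost of a matrix product?

The obstacle is a spectrum with many scales. Suppose the eigenvalues are $c+2^{-jb/n}$, $j=1,\dots,n$, with $c$ unknown. Bisecting the plane takes about $b$ steps to divide them evenly. Recentring at their mean sheds only a few eigenvalues at a time. One must find the centre of a large, tight cluster without visiting the intermediate scales. The characteristic polynomial would reveal it, but may need about $nb$ bits to do so.

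We show how to find this centre with $O(b)$ bits, and thereby answer the question positively.

### 1.2 A few words on cost and stability

We count rounded operations. An algorithm is considered stable if it reaches backward error $\delta$ with a number of bits logarithmic in $n$, $1/\delta$ and any condition bound supplied to it. All rounding errors are accounted for below.

Our operation count is
$$
O\big(n^\omega\log^2 n\,(\log n+\log\log(n\kappa/\delta))\big).
$$
Doubling the number of correct digits thus adds a fixed amount of work. So does squaring the condition bound. Some doubly logarithmic term is to be expected, since with rational operations it is necessary already for quadratic equations [22]. We prove no lower bound for our model, which includes radicals. Our constants are large, and we make no practical claims.

### 1.3 A few words on randomness

The algorithm is deterministic once a bound $\kappa$ is given. This covers all normal matrices ($\kappa=1$), with no assumption on eigenvalue gaps. For a general matrix we obtain a bound $\kappa$ by adding a small Gaussian matrix at the start. We do not know how to remove this one random step at the same cost.

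### 1.4 Previous and related work

The algorithm of [1, 8] finds all eigenpairs at average cost $O(n^9)$ and smoothed cost $O(n^9/\sigma^2)$.

Banks, Garza-Vargas, Kulkarni and Srivastava [3] introduced the use of a Gaussian perturbation for fast diagonalization. They need $O(n^\omega\log^2(n/\delta))$ operations and $O(\log^4(n/\delta)\log n)$ bits. Colbrook [10] computes a Schur form, also with randomization, using $O(n^3\log^2(n/\delta))$ operations and $O(\log(n/\delta))$ bits. In [11] he treats every matrix deterministically with $O(n^3\,\mathrm{polylog}(n/\delta))$ operations in exact arithmetic. The shifted QR algorithm of [4] assumes a bound $\kappa$, as we do, and has a linear rate of convergence.

For Hermitian matrices see Shah [25] and Sobczyk [26]. Nakatsukasa and Freund [18] carry out a single Hermitian spectral division in a doubly logarithmic number of steps. Pan and Chen [21] obtain a doubly logarithmic dependence on the accuracy in exact arithmetic, through the characteristic polynomial. We know of no published algorithm that combines this dependence with logarithmic precision at cubic or lower cost.

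Several of our tools are borrowed.

- Locating a large cluster is the key step in the polynomial root finders of Neff and Reif [19] and Pan [20]. They use high derivatives for it. We call Pan's algorithm on polynomials of controlled degree.
- Dividing a spectrum along a circle by implicit squaring is due to Malyshev [17] and Bai, Demmel and Gu [2]. Our version uses cyclic reduction [9].
- Tearing a Hessenberg matrix is the basis of the method of Dongarra and Sidani [15].
- Our Hessenberg reduction combines bandwidth reduction [5, 24, 26], accumulation of local transformations [7], and a recursive schedule of the kind used for stencils [16].
- Tridiagonalizing a projector to find its range comes from [6]. The similarity that turns a matrix into a contraction goes back to Rota [23].

The main new step is Proposition 2.4: after a Hessenberg matrix is torn into suitably short pieces, a quarter of the eigenvalues of the pieces still lie close to the cluster.

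### 1.5 Structure of the exposition

Section 2 contains the definitions, the algorithm and the main results, Theorems 2.6–2.8. Sections 3 to 7 contain the proofs.

## 2 Preliminaries, Basic Ideas, and Main Results

We write $\|\cdot\|$ for the operator norm, $\mathrm{cond}(V)=\|V\|\|V^{-1}\|$, and $D(z,r)$ for a closed disc. Logarithms are in base 2. Throughout, $n\ge2$.

### 2.1 The machine

An *operation* is a real addition, subtraction, multiplication, division or comparison, or a root $x^{1/k}$ of a positive number. Inputs and results are rounded with relative error at most $u$, and there is no overflow or underflow. Outside the root finder quoted below, the only roots we take are square roots.

Fix $\omega\in(2,3]$ and an algorithm that multiplies $m\times m$ matrices $X,Y$ with $O(m^\omega)$ operations and error $m^{O(1)}u\|X\|\|Y\|$. Every $\omega$ above the exponent of matrix multiplication is available [14]. We use two published algorithms.

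**QR factorization** ([13]; see also [3, §2]). For $X$ with dimensions at most $m$, one can compute $\hat Q$ and an upper triangular $R$ with $O(m^\omega)$ operations such that $X+\Delta=QR$ for a unitary $Q$. Both $\|\hat Q-Q\|$ and $\|\Delta\|/\|X\|$ are at most $m^{O(1)}u$.

**Polynomial roots** [20]. Let $p$ be monic of degree $w\geq 2$ with zeros in $D(0,1)$, and let $s\ge w\log w$. One can compute $y_1,\dots,y_w$ with $\|p-\prod(x-y_i)\|_1\le2^{-s}\|p\|_1$ using $O(w\log^2w\,(\log^2w+\log s))$ operations at a precision of $O(s)$ bits. Here $\|\cdot\|_1$ is the sum of the moduli of the coefficients.

Both algorithms are deterministic.

### 2.2 Condition and approximate eigenpairs

For an eigenpair $(\lambda,v)$ of $A$, let $A_{\lambda,v}$ be the compression of $A-\lambda I$ to $v^\perp$. Let $\mu_{\max}(A)$ be the largest value of $\|A\|_F\|A_{\lambda,v}^{-1}\|$ over all eigenpairs. We need three facts. In the first two, $\|A\|_F=1$ and $\mu\ge\max\{1,\mu_{\max}(A)\}$.

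**(F1)** The eigenvalues are at least $1/\mu$ apart, and the spectral projectors have norm at most $\sqrt{1+\mu^2}$ [8, §3]. Hence the matrix $V$ of unit eigenvectors has $\mathrm{cond}(V)\le2n\mu$.

**(F2)** Measure the distance from $(\zeta,w)$ to an eigenpair $(\lambda,v)$ by $(|\zeta-\lambda|^2+\angle(w,v)^2)^{1/2}$. If it is at most $1/(5\mu)$, then $(\zeta,w)$ is an *approximate eigenpair*: $j$ Newton steps multiply the distance by at most $2^{1-2^j}$ [1, Theorem 2.12].

**(F3)** Let $G$ have independent standard complex Gaussian entries and let $Q=A+\sigma G$, with $A$ arbitrary. Then $\mathbb E\sum\|Q_{\lambda,v}^{-1}\|_F^2\le n^2/\sigma^2$, the sum being over the eigenpairs of $Q$ [1, Theorem 2.14].

### 2.3 Blocks and labels

Until Theorem 2.7, assume that $\|A\|\le1$, that $A$ has an eigenvector matrix of condition number at most $\kappa$, and that $0<\delta\le1/2$. Put
$$
b=\Big\lceil\log\frac{n\kappa}\delta\Big\rceil,\qquad K=2n^2\kappa,\qquad r_0=\frac{\delta}{8nK},\qquad \beta=\Big\lceil\log\frac{64nK^2}{r_0}\Big\rceil=O(b).
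$$
Let $\varepsilon=2^{-c_1b}$ and $\eta=8n^4\kappa^2\varepsilon$. Let $N$ be the least power of two with $N\ge64n\ln(K^2\varepsilon^{-12})$. Since $N=O(c_1nb)$, we can fix an absolute constant $c_1$ such that
$$
\eta\le\frac{r_0}{16N},\qquad \varepsilon\le\alpha:=\big(2K(N+1)\big)^{-2}. \tag{1}
$$

Finally, $u=2^{-c_2b}$. A number or matrix is *moderate* if its norm is $2^{O(b)}$, and *negligible* if its norm is $2^{O(b)}u$. The implied constants are uniform and do not depend on $c_2$. We choose $c_2$ last. It makes negligible quantities as small as we need compared with reciprocals of moderate ones, such as $\varepsilon^{12}$ or $2^{-100\beta}$.

A *block* is a diagonal block of a block upper triangular matrix that is unitarily similar to some $A+E$ with $\|E\|\le n\varepsilon$. Let $\Omega_1,\Omega_2,\dots$ be the components of the union of the discs of radius $2n\kappa\varepsilon$ about the eigenvalues of $A$. Choose an eigenvalue $c_j$ of $A$ in each $\Omega_j$.

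**Lemma 2.1.** *The eigenvalues of a block $B$ lie in the sets $\Omega_j$, each of which has diameter at most $\eta$. For every ordering of these eigenvalues we can write*
$$B=V(D+F)V^{-1},\qquad \mathrm{cond}(V)\le K,\quad \|F\|\le\eta,$$
*where $D$ is diagonal and lists them in that order, and $F$ is strictly upper triangular.*

An eigenvalue of $B$ in $\Omega_j$ receives the *label* $c_j$. Labels are counted with multiplicity. They lie in $D(0,1)$, and rounding errors will not move them.

### 2.4 Cutting along a circle

**Proposition 2.2.** *Let $M$ be $m\times m$, with $m\le n$ and $\|M\|\le2$. With $O(m^\omega\log n)$ operations one can compute an upper Hessenberg $H$ and a matrix $\hat W$ such that $\hat W-W$ and $H-W^*MW$ are negligible for some unitary $W$.*

**Proposition 2.3.** *Let $B$ be a block of size $m$, let $|y|\le10$, and let $r_0/4\le r\le1$. There is a unitary $U^\circ$ with*
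$$
U^{\circ*}BU^\circ=\begin{pmatrix}B_1^\circ&*\\0&B_2^\circ\end{pmatrix}
$$
*such that the labels of $B_1^\circ$ lie in $D(y,1.8r)$ and those of $B_2^\circ$ lie outside $D(y,1.2r)$. Matrices $U,B_1,B_2$ within $\varepsilon$ of $U^\circ,B_1^\circ,B_2^\circ$ can be computed with $O(m^\omega\log n\log(nb))$ operations.*

We call this *cutting $B$ at $D(y,r)$*. The *inner* piece is $B_1$ and the *outer* piece is $B_2$. If one piece is empty, we leave $B$ unchanged.

Starting from the rounded input, at most $n-1$ cuts have two nonempty pieces. The initial rounding and each such cut add at most $\varepsilon$ to $\|E\|$. Hence every piece is a block. The same holds along the segment from $B_i^\circ$ to $B_i$, so by continuity these two matrices have the same labels. A cut therefore partitions the labels exactly.

### 2.5 Locating a cluster

Let $\ell_*=\max\{128,\log(4n)\}$.

**Proposition 2.4.** *Let $B$ be a block of size $m$ with labels in $D(z,R)$, where $r_0\le R\le1$. Let $\ell\ge\ell_*$ be a power of two. Each of the following can be computed with $O(m^\omega\log(nb))$ operations.*

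**(a)** *If $R2^{-\ell}\ge r_0$: at most four discs of radius $96R2^{-\ell/8}$, with centres in $D(z,8R)$, such that every disc of radius $R2^{-\ell}$ holding more than $m/2$ labels is contained in one of them.*

**(b)** *If $m\ell\le\beta$: $m$ points of $D(z,8R)$ that can be matched with the labels to within $8R2^{-\ell}+r_0$.*

Part (a) gains a fixed fraction of the missing digits of the centre in one step. To prove it we tear a Hessenberg form into windows of length about $\beta/\ell$. Windows this short can be solved to $\ell$ bits from their characteristic polynomials. On the other hand, there are few of them. The cluster makes the determinant as small as $2^{-m\ell/2}$ nearby, while each tear increases it by a factor of at most $2^\beta$. So the determinant of the torn matrix is still very small there, and many of its zeros must be close.

### 2.6 The algorithm

Algorithm Halve receives a block of size $m_0\ge2$ and sets $k=\lfloor m_0/2\rfloor+1$. At any time at most one piece has size at least $k$. We call it the *main piece*, and we keep a disc $D(z,R)$ containing its labels.

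To *restrict* to a list of discs of common radius $r$ with $2r<R$, we cut the main piece at these discs one after another. As soon as the main piece is the inner piece of a cut at some $D(y,r)$, we set $(z,R):=(y,2r)$ and discard the rest of the list.

> **Algorithm Halve**
>
> **Input:** a block $B$ of size $m_0\geq2$.
>
> Set $(z,R):=(0,1)$, and let $\ell$ be the least power of two exceeding $\log(1/r_0)$. Halt as soon as there is no main piece or $R\le r_0$.
>
> 1. While $\ell>\max\{2\ell_*,\beta/m_0\}$:
>    - set $\ell:=\ell/2$;
>    - repeat 16 times: if $R2^{-\ell}\ge r_0$, restrict to the discs given by Proposition 2.4(a) for the main piece.
> 2. If $\ell>2\ell_*$:
>    - compute the points given by Proposition 2.4(b);
>    - find the smallest disc $D(y,d)$ that is centred at one of them and contains $k$ of them;
>    - set $r:=d+8R2^{-\ell}+r_0$, and restrict to $D(y,r)$ if $2r<R$.
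> 3. Repeat: restrict to $O(1)$ discs of radius $R/4$ that cover $D(z,R)$.
>
> **Output:** the pieces, and the product of the transformations used.
>
> **Postcondition:** every piece has size at most $m_0/2$ or is *terminal*, meaning that its labels lie in a known disc of radius $r_0$.

The margins $1.2$ and $1.8$ in Proposition 2.3 absorb the rounding of centres and radii.

**Proposition 2.5.** *Halve stops after $O(\log n)$ cuts and $O(m_0^\omega\log^2n\log(nb))$ operations.*

> **Algorithm Schur**
>
> **Input:** $A$, $\kappa$, $\delta$ as in §2.3.
>
> Apply Halve to $A$, and recursively to all nonterminal pieces of size at least two. Multiply the transformations on returning from the recursion, obtaining $U$. Let $T$ be the upper triangular part of $U^*AU$.
>
> **Output:** $U$ and $T$.

### 2.7 Main results

Write
$$\mathcal C(n,b)=n^\omega\log^2n\,(\log n+\log b).$$

**Theorem 2.6.** *Let $\|A\|\le1$, let $A$ have an eigenvector matrix of condition number at most $\kappa$, and let $0<\delta\le1/2$. Put $b=\lceil\log(n\kappa/\delta)\rceil$. Given $A,\kappa,\delta$, the deterministic algorithm Schur performs $O(\mathcal C(n,b))$ operations with $O(b)$ bits and returns $U$ and an upper triangular $T$ with*
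$$
\|A-UTU^*\|\le\delta,\qquad\|U^*U-I\|\le\delta. \tag{2}
$$

**Theorem 2.7.** *Let $\|A\|_F=1$, $\mu\ge\max\{1,\mu_{\max}(A)\}$ and $0<\theta\le1/(5\mu)$. Put $b=\lceil\log(n/\theta)\rceil$. Given $A,\mu,\theta$, a deterministic algorithm performs $O(\mathcal C(n,b))$ operations with $O(b)$ bits and returns $n$ approximate eigenpairs, each within distance $\theta$ of a different eigenpair of $A$.*

**Theorem 2.8.** *Let $A$ be any matrix with $\|A\|\le1$, let $0<\delta\le1/2$, and put $b=\lceil\log(n/\delta)\rceil$. There is an algorithm that reads $n^2$ rounded complex Gaussian numbers and performs $O(\mathcal C(n,b))$ operations with $O(b)$ bits. With probability at least $1-1/n$ it returns $U,T$ satisfying (2), together with $V$ and a diagonal $D$ such that*
$$\|A-VDV^{-1}\|\le\delta,\qquad\mathrm{cond}(V)=O(n^5/\delta).$$

**Remark 2.9.** Perturb a matrix of Frobenius norm one by $\sigma G$, with $\sigma\le1$. By (F3) and Markov's inequality, $\mu_{\max}\le n^{O(1)}/\sigma$ with probability at least $1-1/n$. On this event Theorem 2.7 finds all approximate eigenpairs at a cost that depends on $\sigma$ only through $\log\log(2n/\sigma)$. The expected cost in [8] is bounded by $O(n^9/\sigma^2)$.

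## 3 Some properties of blocks and of rounded recurrences

**Proof of Lemma 2.1.** Let $\varrho=2n\kappa\varepsilon$. At distance at least $\varrho$ from the spectrum of $A$, the resolvent of $A$ has norm at most $\kappa/\varrho$. By a Neumann series, that of $A+E$ has norm at most $2\kappa/\varrho$. The resolvent of $B$ is a diagonal block of the latter in an orthonormal basis, so it obeys the same bound. In particular the eigenvalues of $B$ lie in the $\Omega_j$.

Each $\Omega_j$ has diameter at most $2n\varrho\le\eta$ and boundary length at most $2\pi n\varrho$. Contour integration shows that the spectral projector $P_j$ of $B$ for $\Omega_j$ satisfies
$$\|P_j\|\le2n\kappa,\qquad\|(B-c_jI)P_j\|\le4n^2\kappa\varrho=8n^3\kappa^2\varepsilon.$$

Let $U_j$ be an orthonormal Schur basis of the range of $P_j$, with eigenvalues in the prescribed order, and let $V=(U_1\ U_2\ \cdots)$. The row blocks of $V^{-1}$ are $U_j^*P_j$. Hence $\mathrm{cond}(V)\le\sqrt n\cdot\sqrt n\,2n\kappa=K$. The matrix $V^{-1}BV$ is block diagonal and upper triangular, and its off-diagonal part has norm at most $\sqrt n\cdot8n^3\kappa^2\varepsilon\le\eta$. Interleaving the columns of the $U_j$ into the prescribed order keeps it triangular. ∎

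**Lemma 3.1.** *Let $m=O(n)$, and let rows $x_1,\dots,x_m$ of length $O(m)$ be defined from $x_0$ by*
$$x_j=\varphi_j\Big(x_{j-1},\ \sum_{i<j}t_{ji}x_i\Big),$$
*where each $\varphi_j$ is affine and is evaluated with $O(m)$ operations and negligible error. Suppose that the coefficients and the solution are moderate. Suppose also that adding errors $e_j$ to the right-hand sides changes the solution by at most a moderate multiple of $\max\|e_j\|$. Then the solution can be computed with $O(m^\omega)$ operations and negligible error.*

*In particular, this holds for the inverse of an $m\times m$ matrix $X$ when $X$ and $X^{-1}$ are moderate.*

**Proof.** Compute the first half of the rows recursively. Add their contribution to the sums of the second half by one matrix product, and recurse on the second half. The products involving $a$ rows cost $O(m^2a^{\omega-2})$ altogether, and the sum over the levels is $O(m^\omega)$.

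Every rounding error acts as a contribution to some $e_j$. By induction on $j$, the computed rows are negligibly far from the exact ones. So they stay moderate, and the new contributions are negligible.

To invert $X$, factor $X+\Delta=QR$ and solve $RZ=Q^*$ in this way. ∎

## 4 Proof of Proposition 2.2

It suffices to reduce the lower bandwidth from $2h$ to $h$ with $O(m^\omega)$ operations and negligible error. Divide the indices into consecutive groups of $h$, the last possibly shorter. The blocks $M_{IJ}$ then vanish for $I-J\ge3$.

*The steps.* For $J=1,2,\dots$ we perform steps $(J,0),(J,1),\dots$ Put $x=J+2t$. Step $(J,t)$ is a unitary similarity on groups $x+1$ and $x+2$. It is obtained from the QR factorization of a *panel* in these two block rows.

- For $t=0$ the panel lies in block column $J$. The step annihilates $M_{J+2,J}$ and makes $M_{J+1,J}$ upper triangular.
- For $t\ge1$ the panel lies in block column $x-1$. The step annihilates $M_{x+2,x-1}$.

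In either case the only fill is the block $M_{x+4,x+1}$, which the next step removes. Groups beyond the end of the matrix are empty. Finished columns keep their zeros, so the final bandwidth is $h$.

*The order.* Call groups $x-1,\dots,x+2$ the *support* of the step. The step is determined by the principal submatrix on its support. A step with disjoint support commutes with it and leaves that submatrix unchanged.

Assign to step $(J,t)$ the lattice point $(J,x+3J)$. Suppose a later step $(J',t')$ has an overlapping support, so that $|x-x'|\le3$. Then both coordinates of its point are at least as large. Hence any order extending the coordinatewise order gives the same result.

The points lie in a square of side $O(m/h)$. We traverse a square recursively by quadrants, starting with the one lowest in both coordinates and ending with the highest. The steps in a square of side $s$ are supported on $O(s)$ consecutive groups. The recursive call receives the principal submatrix on these groups and returns the product of its transformations. After each of its four subcalls it updates this submatrix and this product by matrix multiplication. Its cost satisfies
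$$S(s)\le4S(s/2)+O((sh)^\omega),\qquad S(1)=O(h^\omega).$$
Since $\omega>2$, the total is $O(m^\omega)$.

*Rounding.* Each computed step is negligibly far from an exact unitary matrix that triangularizes a negligible perturbation of the computed panel. Fix these exact matrices, and apply them exactly to $M$ in the order executed. Every matrix held by the algorithm arises from $m^{O(1)}$ multiplications by almost unitary factors. It is therefore negligibly far from its exact counterpart. So each exact step triangularizes its exact panel up to a negligible residual.

This remains true when the steps are put back into their original order. In that order, split the current matrix into the part allowed by the current zero pattern and a remainder. The panel lies in the allowed part. A step therefore increases the Frobenius norm of the remainder by at most its own residual. The final remainder is negligible, and we set it to zero. ∎

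## 5 Proof of Proposition 2.3

### 5.1 Counting eigenvalues

Let $\gamma=1/(64n)$, let $t\in[5r/4,7r/4]$, and put $X=(B-yI)/t$. By Lemma 2.1 and (1),
$$X=V(\mathrm{diag}(x_i)+F)V^{-1},\qquad \|F\|\le\frac1{4N}\le\frac\gamma2 ,$$
with $F$ strictly upper triangular and $|x_1|\le\dots\le|x_m|$. Scale $V$ so that $\|V^{-1}\|\le1$ and $\|V\|\le K$. Put
$$\mathcal S=V\,\mathrm{span}\{e_i:|x_i|\le1-\gamma\},\qquad \mathcal O=V\,\mathrm{span}\{e_i:|x_i|\ge1\}.$$
The subspace $\mathcal S$ is invariant under $B$.

For $\xi=(\xi_0,\dots,\xi_N)\in(\mathbb C^m)^{N+1}$ define
$$
\Phi(\xi)=\sum_{j<N}\|\xi_{j+1}-X\xi_j\|^2+\|\xi_N\|^2 .
$$
Let $G$ be the positive semidefinite matrix with $\xi_0^*G\xi_0=\min_{\xi_1,\dots,\xi_N}\Phi(\xi)$. We claim that
$$
\Phi(\xi)\ge\alpha\|\xi\|^2\quad\text{if }\xi_0\in\mathcal O,\qquad\quad \xi_0^*G\xi_0\le\varepsilon^{12}\|\xi_0\|^2\quad\text{if }\xi_0\in\mathcal S. \tag{3}
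$$

For the first claim write $\xi_j=V\zeta_j$, and let $\Phi_0$ be the form with $\mathrm{diag}(x_i)$ in place of $X$. It is a sum of forms $\Phi_{0,i}$, one for each coordinate. If $|x_i|<1$, coordinate $i$ of $\zeta_0$ vanishes and we solve the recurrence forwards. If $|x_i|\ge1$, we solve it backwards from $\zeta_N$. In both cases Cauchy–Schwarz gives $|\zeta_{j,i}|^2\le(N+1)\Phi_{0,i}(\zeta)$. Thus $\|\zeta\|\le(N+1)\Phi_0(\zeta)^{1/2}$, and
$$\Phi(\xi)^{1/2}\ge\Phi_0(\zeta)^{1/2}-\|F\|\|\zeta\|\ge\frac{\|\zeta\|}{2(N+1)}\ge\alpha^{1/2}\|\xi\|.$$
For the second claim take $\xi_j=X^j\xi_0$. Then $\Phi(\xi)\le K^2(1-\gamma/2)^{2N}\|\xi_0\|^2\le\varepsilon^{12}\|\xi_0\|^2$.

Put $Y_t=\varepsilon^6(G+\varepsilon^6I)^{-1}$. Its eigenvalues lie in $(0,1]$. By (1), (3) and the minimax principle, at least $\dim\mathcal O$ of them are at most $\varepsilon^5$, and at least $\dim\mathcal S$ of them are at least $1-\varepsilon^6$. If $\nu(s)$ is the number of eigenvalues of $B$ in $D(y,s)$, it follows that
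$$
\nu((1-\gamma)t)-n\varepsilon^5\le\operatorname{tr}Y_t\le\nu(t)+n\varepsilon^5. \tag{4}
$$

Suppose that $\dim\mathcal S+\dim\mathcal O=m$. By (3), a unit vector of $\mathcal S$ has a component of squared norm at most $\varepsilon^{12}/\alpha\le\varepsilon^{11}$ along the eigenvectors of $G$ with eigenvalues at least $\alpha$. The orthogonal projector $\Pi$ onto $\mathcal S$ then satisfies
$$
\|Y_t-\Pi\|\le2\varepsilon^5. \tag{5}
$$

### 5.2 Computing $Y_t$

Define Hermitian forms on $\mathbb C^{2m}$ by
$$L_0(\xi,\xi')=\|\xi'-X\xi\|^2,\qquad L_{j+1}(\xi,\xi'')=\min_{\xi'}\big(L_j(\xi,\xi')+L_j(\xi',\xi'')\big).$$
Each step is one Schur complement. One more, applied to $L_{\log N}(\xi_0,\xi_N)+\|\xi_N\|^2$, gives $G$. So $Y_t$ costs $O(m^\omega\log N)=O(m^\omega\log(nb))$ operations.

We store only one triangle of each Hermitian matrix. Let $\Delta_i$ be the error committed in forming the $i$th form from the computed preceding one. The computation is then an exact elimination in the form obtained from $\Phi$ by adding $\Delta_i(\xi_a,\xi_{a+2^i})$, for every $i$ and every multiple $a<N$ of $2^i$. This perturbation has norm at most $2\sum_i\|\Delta_i\|$.

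Assume inductively that $\Delta_0,\dots,\Delta_j$ are negligible. By (3), the perturbed form is at least $\alpha/2$ on the subspace $\xi_0=0$. Hence the next pivot is at least $(\alpha/2)I$. The computed $L_j$ is a Schur complement of a moderate matrix with respect to a submatrix that is at least $(\alpha/2)I$, so it is moderate. These bounds do not depend on $j$. By Lemma 3.1, $\Delta_{j+1}$ is negligible, uniformly in $j$. The same lower bound shows that the resulting error in $G$ is negligible, and hence so is the error in $Y_t$.

### 5.3 Finding an empty annulus

Divide $[5r/4,7r/4]$ into $J$ equal intervals, where $J\in[4m,8m)$ is a power of two. Over the whole range the computed trace increases by at most $m+1$. Bisect $\log J$ times, always keeping the half with the smaller increase. We reach an interval $[t',t'']$ on which the increase is at most $1/2$.

By (4), $\nu((1-\gamma)t'')\le\nu(t')$. Since $t''-t'>r/(16m)$, the midpoint $t$ satisfies $t'\le(1-\gamma)t$ and $t\le(1-\gamma)t''$. For this $t$ we have $\dim\mathcal S+\dim\mathcal O=m$, so (5) holds.

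### 5.4 Finding a basis

Apply Proposition 2.2 to the computed $Y_t$. The Hermitian projector $P=W^*\Pi W$ is within $3\varepsilon^5$ of the computed Hessenberg matrix. Its entries outside the three central diagonals therefore have modulus at most $3\varepsilon^5$. The $(j+2,j)$ entry of $P^2=P$ gives
$$|P_{j+2,j+1}P_{j+1,j}|\le3n\varepsilon^5<\varepsilon^4/4 .$$
So of any two consecutive computed subdiagonal entries, one has modulus less than $\varepsilon^2$.

Deleting all such entries and symmetrizing gives a Hermitian matrix within $O(\varepsilon^2)$ of $P$ that is a direct sum of matrices of size one or two. Diagonalize these by plane rotations, and put the eigenvalues near 1 first. Together with $W$, this yields a unitary $U'$ with
$$\|U'^*\Pi U'-\mathrm{diag}(I,0)\|=O(\varepsilon^2).$$
Hence $U'$ is within $O(\varepsilon^2)$ of a unitary $U^\circ$ whose first columns span $\mathcal S$. We return the computed $U'$ and the diagonal blocks of the computed $U'^*BU'$. For $c_1$ large, all errors are at most $\varepsilon$.

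The eigenvalues of $B_1^\circ$ are those of $B$ in $D(y,t)$. Labels differ from eigenvalues by at most $\eta<r/20$, which gives the stated radii. We computed $O(\log n)$ matrices $Y_t$ and one Hessenberg form, which gives the stated cost. ∎

## 6 Proof of Proposition 2.4

### 6.1 Rescaling to a contraction

Let $X=(B-zI)/(4R)$. With $V$ from Lemma 2.1 we have $\|V^{-1}XV\|\le1/2$. Let $N_1$ be the least power of two with $N_1\ge\log K$, so that $\|X^{N_1}\|\le1$. The matrix $\Gamma=\sum_{j<N_1}X^jX^{*j}$ satisfies
$$I\preceq\Gamma\preceq2K^2I,\qquad X\Gamma X^*=\Gamma-I+X^{N_1}X^{*N_1}\preceq\Gamma .$$
If $\Gamma=CC^*$, then $\mathrm{cond}(C)\le2K$, and $M=\frac12C^{-1}XC$ has norm at most $1/2$.

To compute $C$, start from $X_0=X$ and $C_0=I$. Set $X_{j+1}=X_j^2$, and let $C_{j+1}^*$ be the triangular QR factor of $(C_j\ \ X_jC_j)^*$. Then $\Gamma_j=C_jC_j^*$ satisfies $\Gamma_{j+1}=\Gamma_j+X_j\Gamma_jX_j^*$. There are $O(\log b)$ steps.

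Measure errors in $V^{-1}X_jV$ and $V^{-1}\Gamma_jV^{-*}$. A step at most doubles each of them and adds a negligible term. To the second it also adds a moderate multiple of the first. The final errors are thus negligible. We let $C$ and $M$ refer to the computed factor. The bound $\mathrm{cond}(C)\le 2K$ persists, and the bound on $\|M\|$ changes only negligibly.

Now apply Lemma 3.1 and Proposition 2.2. We obtain an upper Hessenberg matrix $H$ with
$$
\|H\|\le\tfrac23,\qquad H=V'(D'+F')V'^{-1},\qquad\mathrm{cond}(V')\le2K^2,\qquad\|F'\|\le\frac\eta R\le\frac{r_0}{16nR}. \tag{6}
$$
Here $D'$ is diagonal, and its entries are the *scaled labels* $(\lambda-z)/(8R)$.

### 6.2 Short windows

**Lemma 6.1.** *Let $H'$ be an upper Hessenberg matrix of size $w\le n$ with $\|H'\|\le2/3$. Let $\ell\ge\ell_*$ and $w\ell\le21\beta$. With $O(w^\omega\log(nb))$ operations one can compute points that match the eigenvalues of $H'$ to within $2^{-\ell}$.*

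**Proof.** The characteristic polynomials of the leading submatrices satisfy
$$
p_j=x\,p_{j-1}-\sum_{i\le j}H'_{ij}\Big(\prod_{a=i}^{j-1}H'_{a+1,a}\Big)p_{i-1},\qquad p_0=1 .
$$
In the norm $\|\cdot\|_1$, solutions and errors of this recurrence grow by a factor of at most $3^w$, which is moderate. By Lemma 3.1 we obtain $p=p_w$ with negligible error. Since $|p|\ge3^{-w}$ on the unit circle, Rouché's theorem keeps the zeros of the computed monic polynomial in the unit disc.

Pan's algorithm with $s=4w\ell=O(b)$ now gives $y_1,\dots,y_w$ with $\|p-\prod(x-y_i)\|_1\le2^{-2w\ell}$. We use Ostrowski's bound in the form of [11, Lemma 3.4]: if two monic polynomials of degree $w$ differ by $e<2^{-w}$ in this norm, and one has its zeros in the unit disc, then their zeros can be matched to within $4we^{1/w}$. Here $4w2^{-2\ell}\le2^{-\ell}$. ∎

For part (b), apply the lemma to $H$ itself. By (6), the Bauer–Fike theorem and continuity, the eigenvalues of $H$ match the scaled labels to within $2m\|F'\|\le r_0/(8R)$. Undoing the scaling proves (b).

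### 6.3 Tearing preserves a cluster

We turn to part (a). Here $\ell\le\log(1/r_0)\le\beta$. Let $w=\lceil20\beta/\ell\rceil$, so that $w\ell\le21\beta$. Obtain $H^\flat$ from $H$ by deleting the subdiagonal entries in columns $w,2w,\dots$ Then $H^\flat$ is block triangular, with diagonal windows of size at most $w$, and
$$
\|H-H^\flat\|\le1,\qquad\operatorname{rank}(H-H^\flat)\le\frac mw\le\frac{m\ell}{20\beta}. \tag{7}
$$

**Lemma 6.2.** *If $D(c,2^{-\ell}/8)$ contains more than $m/2$ scaled labels, then $D(c,2^{-\ell/8})$ contains at least $m/4$ eigenvalues of $H^\flat$.*

**Proof.** Choose $t\in[2^{-\ell-1},2^{-\ell}]$ such that the circle $|x-c|=t$ stays at distance at least $2^{-\ell}/(8m)$ from all scaled labels. This is possible because the excluded values of $t$ fill at most half of the interval.

Since $R2^{-\ell}\ge r_0$, (6) gives $\|F'\|\le2^{-\ell}/(16m)$. So no eigenvalue of $D'+sF'$ meets the circle for $0\le s\le1$, and $H$ has more than $m/2$ eigenvalues inside it. Moreover, on the circle,
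$$
1+\|(xI-H)^{-1}\|\le1+32mK^22^\ell\le2^\beta .
$$
Together with (7), this gives
$$
|\det(xI-H^\flat)|=|\det(xI-H)|\cdot\big|\det\big(I+(xI-H)^{-1}(H-H^\flat)\big)\big|\le2^{m\ell/20}\,|\det(xI-H)| .
$$

The mean of $\log|x-y|$ over the circle is $\log\max\{t,|y-c|\}$. Since $|c|\le1/4$ and $\|H\|\le2/3$, all eigenvalues of $H$ are within distance 1 of $c$. So the mean of $\log|\det(xI-H)|$ is at most $-m\ell/2$. Summing over the eigenvalues $y$ of $H^\flat$, we get
$$
\sum_y\log\max\{t,|y-c|\}\le-\frac{m\ell}2+\frac{m\ell}{20}=-0.45\,m\ell .
$$
If fewer than $m/4$ of them were in $D(c,2^{-\ell/8})$, the sum would be at least
$$-\frac m4(\ell+1)-\frac{m\ell}8>-0.4\,m\ell,$$
a contradiction. ∎

Apply Lemma 6.1 to every window. This gives a multiset $Z$ of $m$ points. Put $d=2^{1-\ell/8}$, and call $y\in Z$ *heavy* if $D(y,1.5d)$ contains at least $m/4$ points of $Z$. Choose greedily a maximal set of heavy points with mutual distances greater than $4d$. This takes $O(m^2)$ operations. The corresponding discs are disjoint, so at most four points are chosen.

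Let $c$ be as in Lemma 6.2. At least $m/4$ points of $Z$ lie within $2^{-\ell/8}+2^{-\ell}\le0.6d$ of $c$, and all of them are heavy. So some chosen point $y$ has $|y-c|\le4.6d$, and $D(c,2^{-\ell}/8)\subset D(y,6d)$. These inequalities leave room for rounding. Undoing the scaling turns $D(y,6d)$ into a disc of radius $48Rd=96R2^{-\ell/8}$. This proves (a). ∎

## 7 Proof of Theorems 2.6, 2.7 and 2.8

### 7.1 Proof of Proposition 2.5

Let $\rho$ be the larger of $r_0$ and the least radius of a disc containing $k$ labels of the main piece. Put $L=\log(R/\rho)$. The main piece only loses labels and $R$ only decreases, so $L$ never increases. As long as Halve runs, $L\ge0$.

We use one observation throughout. *If the discs of a restriction together cover $k$ labels of the main piece, then Halve stops or $R$ is replaced by $2r$.* Indeed, the outer piece left after all the cuts would have size at most $m_0-k<k$.

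*Step 1.* We show that $L<\ell$ whenever the loop condition is tested. This is true initially. After $\ell$ is halved we have $L<2\ell$ and $\ell\ge\ell_*$. Suppose $L\ge\ell$ at one of the 16 repetitions. Then $R2^{-\ell}\ge r_0$, and some disc of this radius contains $k$ labels, which is more than half the size of the main piece. By Proposition 2.4(a) and the observation, either Halve stops or $R$ is multiplied by $192\cdot2^{-\ell/8}\le2^{-\ell/16}$. After 16 repetitions, therefore, $L<\ell$.

Initially $\ell\le2\beta$, and the loop ends once $\ell\le\beta/m_0$, if not before. So it runs $O(\log n)$ times, however large $b$ is.

*Step 2.* If $\ell\le2\ell_*$, then $L=O(\log n)$ already. Otherwise $m_0\ell\le\beta$, and Proposition 2.4(b) applies. Its error $e=8R2^{-\ell}+r_0$ is at most $9\rho$, because $L<\ell$. Hence $d\le2\rho+2e$ and $r=d+e\le29\rho$. The disc $D(y,r)$ contains $k$ labels. If Halve continues, then $R\le58\rho$ and $L<6$.

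*Step 3.* Each restriction stops the algorithm or lowers $L$ by at least one. So there are $O(\log n)$ of them.

In total we make $O(\log n)$ cuts and $O(\log n)$ uses of Proposition 2.4. The cost follows. ∎

### 7.2 Proof of Theorem 2.6

The blocks treated at depth $j$ of the recursion have size at most $n/2^j$, and their sizes sum to at most $n$. The sum of $m_0^\omega$ over all calls is therefore $O(n^\omega)$. Proposition 2.5 gives the operation count. Multiplying the transformations costs $O(m_0^\omega\log n)$ per call. The parameters are obtained by repeated squaring and binary search, within the same bound.

Let $U^\circ$ be the product of the exact unitary matrices of all cuts. Then $\|U-U^\circ\|=O(n\varepsilon)$. By §2.4 there is an $E$ with $\|E\|\le n\varepsilon$ such that $U^{\circ*}(A+E)U^\circ$ is block upper triangular, with the final pieces on its diagonal.

Each final piece $B$ has size one or is terminal. In the second case Lemma 2.1 gives $\|B-zI\|\le K(r_0+2\eta)\le2Kr_0$. The strictly lower triangular part of $U^{\circ*}(A+E)U^\circ$ thus has Frobenius norm at most $2\sqrt n\,Kr_0\le\delta/4$. All remaining errors are $O(n^2\varepsilon)$, and (2) follows. ∎

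The proof tolerates any negligible error in the input, since that error is part of $E$.

### 7.3 Proof of Theorem 2.7

By (F1) we may apply Theorem 2.6 with $\kappa=2n\mu$ and $\delta=(\theta/n)^c$, for a large absolute constant $c$. Then $UTU^{-1}=A+E$ with $\|E\|=O(\delta)$.

On the circles of radius $1/(4\mu)$ about the eigenvalues of $A$, the resolvent of $A$ has norm at most $8n\mu^2$. That of $A+E$ has norm at most $16n\mu^2$. So each circle encloses exactly one eigenvalue of $A+E$, which has moved by at most $2n\mu\|E\|$. By the resolvent identity, its spectral projector has moved by at most $32n^2\mu^3\|E\|$. The eigenpairs of $A+E$ are therefore within $\theta/2$ of those of $A$.

It remains to compute the eigenvectors of $T$. Write them as the columns of a unit upper triangular matrix $Z$, so that
$$Z_{ij}=\frac1{T_{jj}-T_{ii}}\sum_{a>i}T_{ia}Z_{aj}\qquad(i<j).$$
Read from the last row upwards, this is a recurrence as in Lemma 3.1.

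Errors in column $j$ propagate through the inverse of the leading $(j-1)\times(j-1)$ submatrix of $T-T_{jj}I$. This inverse is a restriction of $\sum_{i<j}P_i/(T_{ii}-T_{jj})$, where the $P_i$ are the spectral projectors of $T$. Its norm is $O(n\mu^2)$. Hence $UZ$ is computed with $O(n^\omega)$ operations and negligible error. Its columns have norm at least $1/2$, so the errors in angle are negligible too. Fact (F2) completes the proof. ∎

### 7.4 Proof of Theorem 2.8

Let $Q=A+\sigma G$ with $\sigma=\delta/(8n^2)$, and put $h=12n^{7/2}/\delta$. By Markov's inequality, $\|\sigma G\|_F>\delta/4$ has probability at most $1/(4n^2)$. By (F3), $\max\|Q_{\lambda,v}^{-1}\|>h$ has probability at most $1/(2n)$. Assume that neither event occurs.

The eigenvalues of $Q$ are then at least $1/h$ apart, so $1/(2h)\le\|Q\|_F\le2\sqrt n$. In particular, $Q/\|Q\|_F$ is computed with negligible error. Also $\mu_{\max}(Q)\le\mu:=24n^4/\delta$. By (F1), the unit eigenvector matrix of $Q$ has condition number at most $48n^5/\delta$.

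Apply Theorems 2.6 and 2.7 to $Q/\|Q\|_F$ with tolerances $(\delta/n)^c$, for a large absolute constant $c$, and undo the scaling. The Schur form has error at most $\delta/2$ as a factorization of $Q$. After normalization, and up to phases, the computed eigenvectors form a matrix $V$ within $O(\sqrt n(\delta/n)^c)$ of the exact one. Hence $\mathrm{cond}(V)=O(n^5/\delta)$ and $\|Q-VDV^{-1}\|\le\delta/2$. Adding $\|A-Q\|\le\delta/4$ gives both assertions.

On the exceptional event we stop the algorithm if it exceeds its operation bound or attempts an undefined operation. The cost bound therefore always holds. ∎
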